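# On Nearly Optimal Private Query Answering under Ordering, Range, and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints known to hold on a histogram are commonly used to refine noisy query answers. We ask how accurate *any* differentially private mechanism can be with the same knowledge, for arbitrary linear queries and an arbitrary error norm.

For integer histograms with $d$ cells and at most $n$ records, subject to ordering constraints, lower bounds on cells and upper bounds on counts, we show that the optimal error at constant $\epsilon\le1$ equals a discrepancy parameter up to a factor $\mathrm{polylog}(dn)$. This holds for pure privacy and for approximate privacy with $\delta\le\epsilon/20$. One mechanism attains the bound database by database, without being told the upper bounds. When only $n$ is known, we obtain such a characterization for every $1/n\le\epsilon\le1$. For maximum error this answers, up to the same factors, a question in Vadhan's survey.

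For real-valued histograms in an arbitrary convex set, which may include linear constraints, we show that the packing lower bound for pure privacy ($\epsilon\le1$) is tight up to a factor $k^{o(1)}$, where $k$ is the number of queries. Our mechanisms are not computationally efficient.

**Keywords:** differential privacy, background knowledge, ordering constraint, range constraint, refinement, discrepancy.

## 1 Introduction

A standard way to answer histogram queries under differential privacy [2] is to add noise to some linear measurements and then refine the responses, using constraints that the true histogram is known to satisfy [3, 4]. Ying, Wu and Wang [1] distinguished three kinds of such background knowledge: linear, ordering and range constraints. They analyzed refinement under linear constraints, showed that least squares is the best linear unbiased refinement, and left the other two kinds for future work.

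This line of work leads to a basic question: what is the smallest error that any private mechanism can achieve with given background knowledge? Improving the refinement step cannot settle it. In Example 2, every refinement of every additive-noise mechanism with pure privacy has error at least $n$, although error about $\sqrt n$ is achievable.

To our knowledge, the question was open even when the only knowledge is a bound $n$ on the number of records. In that case the optimum was known, up to logarithmic factors, for Euclidean error [13, 14], and for maximum error when $n$ is large [13, 15]. Vadhan [17] asks for a characterization of the maximum error for every family of counting queries and every $n$.

We prove three results. Each holds for every set of linear queries and every norm.

- **Ordering and range constraints (Theorem 3).** We define the *constrained discrepancy* $H(\mu)$ of an integer histogram $\mu$. For constant $\epsilon\le1$, one $\epsilon$-differentially private mechanism has error $\mathrm{polylog}(dn)\,H(\mu)$ on each admissible $\mu$. Every $(\epsilon,\delta)$-private mechanism with $\delta\le\epsilon/20$ has error $\Omega(H(\mu)/\log n)$ on some admissible sub-database of $\mu$.
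- **A size bound alone (Theorem 4).** For $1/n\le\epsilon\le1$ and $0\le\delta\le\epsilon/20$, the optimal error is $1/\epsilon$ times the largest discrepancy of at most $\epsilon n$ columns of the query matrix, up to a factor $\mathrm{polylog}(dn)$.
- **Arbitrary convex constraints (Theorem 5).** For real-valued histograms and pure privacy with $\epsilon\le1$, the optimal error equals the packing lower bound up to a factor $\exp(O(\sqrt{\log 2k}))$.

The lower bounds adapt known arguments. Our contribution is the mechanisms that match them. For the first two results, the idea is to refine privately and repeatedly. Each round halves the number of records that must be changed to explain the current answers.

## 2 Differential Privacy Revisited

A database is a histogram $\mu\in\mathbb Z_{\ge0}^d$. Two histograms are neighbors if $\|\mu-\mu'\|_1\le1$. Only Section 4.5 uses real-valued histograms.

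**Definition 1.** A mechanism $\mathcal K$ is *$(\epsilon,\delta)$-differentially private* if, for all neighbors $\mu,\mu'$ and all events $E$,

$$\Pr[\mathcal K(\mu)\in E]\le e^\epsilon\Pr[\mathcal K(\mu')\in E]+\delta. \tag{1}$$

The case $\delta=0$ is *pure*, or $\epsilon$-differential, privacy.

Privacy is required for all histograms, including those that violate the background knowledge. Throughout, $0<\epsilon\le1$, $0\le\delta\le\epsilon/20$ and $n\ge2$.

Pure privacy parameters add under adaptive composition. If two histograms are joined by $\ell$ neighbor steps and $\ell\epsilon\le1$, iterating (1) shows that they satisfy (1) with parameters $(1,0.1)$, because $\delta(e^{\ell\epsilon}-1)/(e^\epsilon-1)\le\delta(e-1)/\epsilon\le0.1$.

**Theorem 1 (exponential mechanism [5]).** *Let $Y$ be a finite nonempty set, and let the loss $L(\mu,y)$ change by at most one between neighbors. Selecting $y\in Y$ with probability proportional to $e^{-\eta L(\mu,y)/2}$ is $\eta$-differentially private. With probability at least $1-\beta$, the selected loss exceeds the minimum by at most $(2/\eta)\ln(|Y|/\beta)$.*

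## 3 Constrained Discrepancy

This section defines the optimal error, the background knowledge and the parameter that connects them, and then gives two examples.

### 3.1 Definitions

The queries form a matrix $W\in\mathbb R^{k\times d}$ with columns $w_1,\dots,w_d$, and the true answer is $W\mu$. We fix any norm $\|\cdot\|$ on $\mathbb R^k$. Inequalities between vectors are coordinatewise, and $\mathbf 1_F$ is the indicator of a set $F$ of cells.

**Definition 2 (optimal error).** A mechanism has *error $\alpha$ on $\mu$* if $\|\mathcal K(\mu)-W\mu\|\le\alpha$ with probability at least $0.9$. For a set $\mathcal B$ of histograms, $\mathrm{Opt}_{\epsilon,\delta}(\mathcal B)$ is the infimum of the $\alpha$ for which some $(\epsilon,\delta)$-private mechanism has error $\alpha$ on every $\mu\in\mathcal B$.

The output $y$ need not satisfy the constraints. For finite $\mathcal B$, an analyst can replace it by a histogram $\widehat\mu\in\mathcal B$ minimizing $\|W\widehat\mu-y\|$. This is a constrained refinement in the sense of [1], and it at most doubles the error.

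**Definition 3 (ordering and range knowledge).** Fix a partial order $\preceq$ on the cells, lower bounds $l\in\mathbb Z_{\ge0}^d$ and a size bound $n$, such that

$$\mathcal L=\{\mu\in\mathbb Z^d:\ \mu\ge l,\ \ \mu_i\le\mu_j\text{ whenever }i\preceq j,\ \ \|\mu\|_1\le n\}$$

is nonempty. *Ordering and range knowledge* is a nonempty set $\mathcal B\subseteq\mathcal L$ that is closed downward in $\mathcal L$: if $\mu\in\mathcal B$, $\nu\in\mathcal L$ and $\nu\le\mu$, then $\nu\in\mathcal B$.

This allows ranges $l_j\le\mu_j\le u_j$, upper bounds on the counts of any number of overlapping subpopulations, and sparsity bounds. It does not include general equalities or lower bounds on sums of cells.

**Definition 4 (constrained discrepancy).** The discrepancy of a set $S$ of cells is

$$\operatorname{disc}(S)=\min_{\chi\in\{-1,1\}^S}\Big\|\sum_{j\in S}\chi_jw_j\Big\|.$$

The set $S$ is *free under* $\mu\in\mathcal L$ if there is a histogram $\nu$ such that $\nu+\mathbf 1_F\in\mathcal L$ and $\nu+\mathbf 1_F\le\mu$ for all $F\subseteq S$. We put

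$$H(\mu)=\max_{S\text{ free under }\mu}\operatorname{disc}(S),\qquad H(\mathcal B)=\max_{\mu\in\mathcal B}H(\mu).$$

A free set describes records that can be inserted independently of one another without violating the constraints. Subsets of free sets are free. With no ordering constraints and $l=0$, $H(\mu)$ is the hereditary discrepancy of the columns that $\mu$ occupies.

### 3.2 Two Illustrating Examples

*Example 1.* Let $W$ be the identity, use the $\ell_1$ norm, and take $l=0$ and $d\ge n$. Then $\operatorname{disc}(S)=|S|$, so without ordering constraints $H(\mathcal L)=n$.

Now impose $\mu_1\ge\dots\ge\mu_d$. If $S$ is free with base $\nu$, then $\nu_{j-1}>\nu_j$ for every $j\in S$ with $j>1$. The values $\nu_j$, $j\in S$, are therefore distinct, and $|S|(|S|+1)/2\le n$. A staircase attains this bound, so $H(\mathcal L)=\Theta(\sqrt n)$. This agrees with the known error for sorted histograms at constant $\epsilon$ [23]. □

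*Example 2.* Let $W$ be the $d\times d$ Sylvester–Hadamard matrix with $12n^2<d\le24n^2$, and use the maximum norm. Suppose only $\|\mu\|_1\le n$ is known. Random signs give $H(\mathcal L)\le\sqrt{2n\ln(2d)}$, so Theorem 3 will give error $\sqrt n\,\mathrm{polylog}(n)$ at constant $\epsilon$.

Consider instead any $\epsilon$-private response $A\mu+Z$, where $A$ is a matrix and $Z$ is noise independent of the data. Let $L_j\in[1/e,e]$ be the density of $Ae_j+Z$ with respect to the law of $Z$. For each row $a$ of $W$, put $f_a=d^{-1}\sum_jW_{aj}(L_j-1)$. Parseval's identity gives $\sum_af_a^2\le(e-1)^2\le3$. Hence some nonconstant row has

$$\mathbf E|f_a(Z)|\le\sqrt{3/(d-1)}\le1/(2n).$$

Draw $n$ independent records, either all uniformly from $\{j:W_{aj}=1\}$ or all uniformly from $\{j:W_{aj}=-1\}$. Switching the law of one record changes the law of the response by at most $\mathbf E|f_a(Z)|$ in total variation, since the other records only add an independent vector. The two response distributions are thus within distance $1/2$, while the true answers to query $a$ are $n$ and $-n$. A refinement with error below $n$ would force a distance of at least $0.8$, so none exists. □

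## 4 Background Knowledge and Refinement Analysis

We first prove the lower bound. We then give a general mechanism and apply it to ordering and range constraints. Linear constraints need a different mechanism and come last.

### 4.1 Reconstruction under Constraints

The following is the reconstruction argument of [6, 7], stated for an arbitrary norm.

**Lemma 1.** *Let $\ell\ge1$ be an integer with $\ell\epsilon\le1$. Suppose that $S\ne\emptyset$ and that $\nu+\ell\mathbf 1_F\in\mathcal B$ for all $F\subseteq S$. Then*

$$\mathrm{Opt}_{\epsilon,\delta}(\mathcal B)\ge\frac{\ell\operatorname{disc}(S)}{2+14\ln|S|}.$$

*Proof.* Take a private mechanism with error $\alpha$ on $\mathcal B$. We claim that every nonempty $S'\subseteq S$ has a partial coloring $\chi\in\{-1,0,1\}^{S'}$ with at least $|S'|/7$ nonzero entries and $\ell\|W\chi\|\le2\alpha$.

Suppose not. Run the mechanism on $\nu+\ell X$, with $X$ uniform in $\{0,1\}^{S'}$. Given the output $y$, let $\widehat X\in\{0,1\}^{S'}$ minimize $\|W(\nu+\ell\widehat X)-y\|$. With probability at least $0.9$ we have $\ell\|W(X-\widehat X)\|\le2\alpha$, and then fewer than $|S'|/7$ bits of $\widehat X$ are wrong. The expected fraction of wrong bits is at most $0.9/7+0.1<0.23$.

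Now fix all bits but one, and let $p_0,p_1$ be the probabilities of guessing that bit wrongly when it is $0$ and $1$. Privacy gives $1-p_1\le ep_0+0.1$ and $1-p_0\le ep_1+0.1$. Hence $(p_0+p_1)/2\ge0.9/(1+e)>0.24$, a contradiction.

Apply the claim repeatedly to the cells not yet colored. After at most $1+7\ln|S|$ applications all of $S$ is colored, and the triangle inequality finishes the proof. □

### 4.2 A General Result on Repeated Refinement

Through Section 4.4 we use the parameters

$$T=\lceil\log_2(2n)\rceil,\qquad \eta=\frac{\epsilon}{2T},\qquad g=\text{the least power of two}\ \ge\frac{12\ln(7dn)}{\eta}.$$

Thus $g=O(\epsilon^{-1}\log n\log(dn))$.

**Theorem 2.** *Let $\mathcal A$ be a nonempty set of histograms of size at most $n$, and let $a,\sigma\ge0$. Suppose that for each $r>0$ there is a finite set $C_r\subset\mathbb R^k$ such that*

1. *$0\in C_r$ and $\ln|C_r|\le\eta r/4$;*
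2. *whenever $\mu,\nu\in\mathcal A$ and $\|\mu-\nu\|_1\le r$, some $c\in C_r$ satisfies $\|W(\mu-\nu)-c\|\le a$.*

*Then there is an $\epsilon/2$-differentially private mechanism with the following property. If its input $\mu$ is within $\ell_1$ distance $\sigma$ of $\mathcal A$, then with probability at least $0.95$ its output $y$ satisfies, for some $\nu\in\mathcal A$,*

$$\|W\nu-y\|\le Ta,\qquad \|\mu-\nu\|_1\le1+5\sigma+\frac4\eta\ln(20T). \tag{2}$$

*Proof.* Put $b=2\sigma+(2/\eta)\ln(20T)$, $r_0=2n$ and $r_t=r_{t-1}/2+b$. Then $r_T\le1+2b$. Define

$$D_t(\mu,y)=\min\{\|\mu-\nu\|_1:\ \nu\in\mathcal A,\ \|W\nu-y\|\le ta\},$$

with $\min\emptyset=\infty$. This is the number of records that must be inserted or deleted to explain $y$ with tolerance $ta$. Whether it is finite does not depend on $\mu$. When finite, it changes by at most one between neighbors.

Start from $y_0=W\nu_0$ for a fixed $\nu_0\in\mathcal A$. In round $t=1,\dots,T$, the candidates are the points of $y_{t-1}+C_{r_{t-1}}$ at which $D_t$ is finite. They include $y_{t-1}$. Select $y_t$ by Theorem 1 with loss $D_t(\mu,\cdot)$ and parameter $\eta$. Output $y_T$. The privacy cost is $T\eta=\epsilon/2$.

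Fix $\mu^\circ\in\mathcal A$ with $\|\mu-\mu^\circ\|_1\le\sigma$. We show by induction that $D_t(\mu^\circ,y_t)\le r_t$, except with probability $1/(20T)$ per round. This holds for $t=0$.

Suppose it holds for $t-1$, with witness $\nu$. Choose $c\in C_{r_{t-1}}$ within distance $a$ of $W(\mu^\circ-\nu)$. Then $\|W\mu^\circ-(y_{t-1}+c)\|\le ta$, so $y_{t-1}+c$ is a candidate with loss at most $\sigma$. By Theorem 1, except with probability $1/(20T)$,

$$D_t(\mu,y_t)\le\sigma+\frac{r_{t-1}}2+\frac2\eta\ln(20T).$$

Adding $\sigma$ gives $D_t(\mu^\circ,y_t)\le r_t$. At $t=T$ we obtain $D_T(\mu,y_T)\le\sigma+1+2b$, which is (2). □

The witness $\nu$ is never released. The sets $C_r$ must therefore serve all pairs in $\mathcal A$ at once.

### 4.3 Ordering and Range Constraints

To build the sets $C_r$, we combine the rounding method of [8] with a decomposition of the order.

**Lemma 2.** *Let $u\in\mathbb Z^d_{\ge0}$, and suppose every subset of its support has discrepancy at most $h$. Then there is a list $J$ of at most $\|u\|_1/g$ cells, with repetitions allowed, such that $\|Wu-g\sum_{j\in J}w_j\|\le gh$.*

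*Proof.* We proceed in stages $i=0,\dots,\log_2g-1$. At the start of stage $i$, all entries are multiples of $2^i$. Let $S_i$ be the set of cells holding odd multiples. Take a coloring $\chi$ attaining $\operatorname{disc}(S_i)$, negated if necessary so that $\sum_j\chi_j\le0$, and add $2^i\chi$ to the vector.

The entries become nonnegative multiples of $2^{i+1}$, and neither the support nor the total grows. The answers change by $2^i\operatorname{disc}(S_i)\le2^ih$ in norm. At the end, divide the vector by $g$ to obtain $J$. □

We may assume $l\in\mathcal L$, because replacing $l_j$ by $\max_{i\preceq j}l_i$ does not change $\mathcal L$. A *slot* is a pair $(j,t)$ with $t$ an integer and $l_j<t\le n$. It stands for the statement $\mu_j\ge t$. There are at most $dn$ slots, and we order them by

$$(j,t)\le(i,t')\quad\Longleftrightarrow\quad i\preceq j\ \text{ and }\ t\le t'.$$

For $\mu\in\mathcal L$, the set $I(\mu)$ of true statements is a down-set of this order.

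Conversely, every down-set contained in $I(\mu)$ equals $I(\nu)$ for some $\nu\in\mathcal L$ with $\nu\le\mu$. To see this, let $\nu_j$ be $l_j$ plus the number of its slots in cell $j$. If $i\preceq j$, then either $\nu_i\le l_j\le\nu_j$, or the down-set contains $(i,\nu_i)$ and hence $(j,\nu_i)$. In both cases $\nu_i\le\nu_j$.

It follows that

$$\text{the cells of any antichain }A\subseteq I(\mu)\text{ are distinct and form a set free under }\mu. \tag{3}$$

Indeed, the slots strictly below some member of $A$ form a down-set, which remains a down-set after any subset of $A$ is added. Taking a single slot in (3) gives

$$\|w_j\|\le H(\mu)\qquad\text{whenever }\mu_j>l_j. \tag{4}$$

**Lemma 3.** *For $h\ge0$, the set $\mathcal A_h=\{\mu\in\mathcal L:H(\mu)\le h\}$ satisfies the hypotheses of Theorem 2 with $a=4g^2h$. Without ordering constraints, $a=2gh$ suffices.*

*Proof.* The set $\mathcal A_h$ contains $l$. For a set $U$ of slots, write $w(U)=\sum_{(j,t)\in U}w_j$. For sets $A^-,A^+$ of slots, let $[A^-,A^+]$ consist of the slots $y$ with $x\le y\le z$ for some $x\in A^-$ and $z\in A^+$. Consider vectors of the form

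$$w([A^-,A^+])+g\sum_{j\in J}w_j. \tag{5}$$

Let $C_r$ consist of the differences of two such vectors whose six lists have at most $3r/g$ entries in total. Then $0\in C_r$. Each entry is specified by its list and by one of at most $dn$ values, so

$$\ln|C_r|\le(3r/g)\ln(6dn+1)\le\eta r/4.$$

Let $\mu,\nu\in\mathcal A_h$. Their coordinatewise minimum $\lambda$ lies in $\mathcal L$, and $\|\mu-\lambda\|_1+\|\nu-\lambda\|_1=\|\mu-\nu\|_1$. By symmetry, it suffices to approximate $W(\mu-\lambda)$ within $2g^2h$ by a vector (5) whose three lists each have at most $\|\mu-\lambda\|_1/g$ entries.

Put $U=I(\mu)\setminus I(\lambda)$. Then $w(U)=W(\mu-\lambda)$ and $|U|=\|\mu-\lambda\|_1$. As a difference of down-sets, $U$ contains every slot that lies between two of its members.

Peel $U$ from the top, each time removing the layer of all current maximal elements. One of the first $g$ layers, possibly an empty one, has at most $|U|/g$ elements. Call it $A^+$, stop just before removing it, and call the remaining set $U'$. Peel $U'$ from the bottom in the same way. This leaves a set $U''$ whose minimal elements form a set $A^-$ of size at most $|U|/g$.

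We claim that $U''=[A^-,A^+]$. Every element of $U''$ lies above a minimal element of $U''$ and below a maximal element of $U'$. Conversely, let $x\le y\le z$ with $x\in A^-$ and $z\in A^+$. Then $y\in U$. Since $U'$ is a down-set within $U$, we have $y\in U'$. Since $U''$ is an up-set within $U'$, we have $y\in U''$.

Fewer than $2g$ layers were removed, and each is an antichain in $I(\mu)$. By (3), Lemma 2 applies to the indicator vector of the cells of each layer. Concatenating the resulting lists gives $J$ with $|J|\le|U|/g$ and total error at most $2g\cdot gh$.

Without ordering constraints, the whole set $\{j:\mu_j>l_j\}$ is free under $\mu$, with base $l$. One application of Lemma 2 to $\mu-\lambda$, and one to $\nu-\lambda$, then gives $a=2gh$. □

**Theorem 3.** *For every $W$, every norm and every $\mathcal L$ as in Definition 3, there is an $\epsilon$-differentially private mechanism that has error $\kappa H(\mu)$ on each $\mu\in\mathcal L$, where*

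$$\kappa=O\big(\epsilon^{-2}\log^3n\,\log^2(dn)\big).$$

*Without ordering constraints, $\kappa=O(\epsilon^{-1}\log^2n\log(dn))$. The constants are absolute. For all ordering and range knowledge $\mathcal B\subseteq\mathcal L$, all $\epsilon\le1$ and all $\delta\le\epsilon/20$,*

$$\frac{H(\mathcal B)}{2+14\ln n}\ \le\ \mathrm{Opt}_{\epsilon,\delta}(\mathcal B)\ \le\ \mathrm{Opt}_{\epsilon,0}(\mathcal B)\ \le\ \kappa H(\mathcal B). \tag{6}$$

*Proof.* If $S$ is free under $\mu\in\mathcal B$, then $|S|\le n$ and all the histograms $\nu+\mathbf 1_F$ belong to $\mathcal B$. Lemma 1 with $\ell=1$ gives the lower bound.

The mechanism first selects a scale $h$ privately. List the distinct numbers among $0$ and $2^i\|w_j\|$, for $0\le i\le T$ and $1\le j\le d$, as $h_1<\dots<h_M$.

For every $\mu\in\mathcal L$, some $h_i$ lies in $[H(\mu),2H(\mu)]$. This is clear if $H(\mu)=0$. Otherwise let $\omega$ be the largest $\|w_j\|$ with $\mu_j>l_j$. Then (4) and the triangle inequality give $\omega\le H(\mu)\le n\omega$, so one of the numbers $2^i\omega$ works.

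Let $E_i(\mu)$ be the $\ell_1$ distance from $\mu$ to $\mathcal A_{h_i}$, and put $E_0=\infty$. These distances are nonincreasing in $i$. Set $s=1+(4/\epsilon)\ln(20M)$. Apply Theorem 1 with parameter $\epsilon/2$ and loss

$$L(\mu,i)=\max\{E_i(\mu)-s,\ s-E_{i-1}(\mu)\}.$$

For the selected $i$, run the mechanism of Theorem 2 with $\mathcal A=\mathcal A_{h_i}$, $\sigma=2s$ and $a$ as in Lemma 3. The total privacy cost is $\epsilon$.

Let $\mu\in\mathcal L$. The first index with $E_i(\mu)\le s$ has loss at most zero. So, with probability at least $0.95$, the selected index has loss below $s$. Then $E_i(\mu)<2s$, as Theorem 2 requires. Also $E_{i-1}(\mu)>0$, so $i$ is at most the first index whose threshold reaches $H(\mu)$. Therefore $h_i\le2H(\mu)$.

With probability at least $0.9$ overall, (2) holds as well, for some $\nu\in\mathcal A_{h_i}$. By (4), every cell in which $\mu$ and $\nu$ differ has $\|w_j\|\le2H(\mu)$. Hence

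$$\|W\mu-y\|\le Ta+2H(\mu)\Big(1+10s+\frac4\eta\ln(20T)\Big).$$

The expression in parentheses is $O(g)$. We have $a\le8g^2H(\mu)$ in general, and $a\le4gH(\mu)$ without ordering constraints. This gives both values of $\kappa$. □

The mechanism does not depend on $\mathcal B$. At constant $\epsilon$, a single release is therefore nearly optimal for all analysts who share $\mathcal L$, whatever upper bounds each of them knows.

### 4.4 When Only the Size Is Known

The two sides of (6) drift apart as $\epsilon\to0$. For $\mathcal B_n=\{\mu\in\mathbb Z^d_{\ge0}:\|\mu\|_1\le n\}$ we can also determine the dependence on $\epsilon$. Write $H_m=\max_{|S|\le m}\operatorname{disc}(S)$.

**Theorem 4.** *Let $1/n\le\epsilon\le1$, $\delta\le\epsilon/20$ and $m=\lfloor\epsilon n\rfloor$. For every $W$ and every norm,*

$$\frac1{4+28\ln n}\cdot\frac{H_m}\epsilon\ \le\ \mathrm{Opt}_{\epsilon,\delta}(\mathcal B_n)\ \le\ \mathrm{Opt}_{\epsilon,0}(\mathcal B_n)\ \le\ O\big(\log^2n\log(dn)\big)\cdot\frac{H_m}\epsilon .$$

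*Proof.* For the lower bound, apply Lemma 1 with $\nu=0$ and $\ell=\lfloor1/\epsilon\rfloor$. Here $\ell m\le n$ and $\ell\ge1/(2\epsilon)$.

For the upper bound, run the rounding of Lemma 2 on a vector $u$ with $\|u\|_1\le n$. The set $S_i$ has at most $n/2^i$ cells. Splitting it into sets of size at most $m$ gives

$$\operatorname{disc}(S_i)\le\Big(\frac{n}{2^im}+1\Big)H_m.$$

Since $n/m\le2/\epsilon$, the total rounding error is at most $((2/\epsilon)\log_2g+g)H_m$. This is $O(gH_m)$, because $\epsilon\ge1/n$ implies $\log g=O(\log(dn))$.

Round the positive and negative parts of $\mu-\nu$ in this way. The sets $C_r$ of Lemma 3 then satisfy the hypotheses of Theorem 2 for $\mathcal A=\mathcal B_n$ and $a=O(gH_m)$. Take $\sigma=0$. Every column has norm at most $H_m$, so (2) bounds the error by $O(TgH_m)$. □

The theorem also covers databases of exactly $n$ records, with neighbors defined by replacing a record. Delete cell $1$ and use the columns $w_j-w_1$. A replacement is then at most two of our neighbor steps, and the mechanism spends only $\epsilon/2$. Conversely, each step used in Lemma 1 is a replacement.

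### 4.5 Linear and General Convex Constraints

With linear equalities, pure and approximate privacy can have very different errors (see the Appendix). We therefore treat pure privacy only.

In this subsection histograms are arbitrary vectors in $\mathbb R^d$, as in [11], and neighbors are still defined by $\|\mu-\mu'\|_1\le1$. The knowledge $\mathcal B$ is any nonempty convex set, so it may combine all three kinds of constraints.

**Definition 5 (packing bound).** $P(\epsilon)$ is the supremum of the $\alpha\ge0$ with the following property. For some $\mu\in\mathcal B$ and some integer $m\ge1$, more than $e^{m+2}$ points of $\mathcal B$ lie within $\ell_1$ distance $m/\epsilon$ of $\mu$ and have answers pairwise more than $2\alpha$ apart. If there is no such $\alpha$, then $P(\epsilon)=0$.

This bound looks at one neighborhood at a time. It does not supply the common sets $C_r$ that Theorem 2 needs.

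**Theorem 5.** *There is an absolute constant $C$ such that, for every nonempty convex $\mathcal B\subseteq\mathbb R^d$, every $W\in\mathbb R^{k\times d}$, every norm and every $0<\epsilon\le1$,*

$$P(\epsilon)\le\mathrm{Opt}_{\epsilon,0}(\mathcal B)\le e^{C\sqrt{\ln(2k)}}\,P(\epsilon).$$

*Proof.* Suppose a private mechanism has error $\alpha$ on the points in Definition 5. The balls of radius $\alpha$ around their answers are disjoint. On input $\mu$, each ball has probability at least $0.9e^{-\epsilon\lceil m/\epsilon\rceil}\ge0.9e^{-m-1}$. These probabilities sum to more than one, which proves the lower bound.

*Setting up the upper bound.* Put

$$N=\lceil\sqrt{\ln(1000k)}\rceil,\qquad q_0=0,\qquad q_{t+1}=4q_t+4,\qquad \Lambda=2(q_N+1).$$

Then $q_t\le4^{t+1}$. Shrinking a packing toward its center shows, by convexity, that $P(\epsilon/\Lambda)\le\Lambda P(\epsilon)$. Fix any $\alpha>P(\epsilon/\Lambda)$ and rescale the norm so that $\alpha=1$. Write $\Delta(x,x')=(\epsilon/\Lambda)\|x-x'\|_1$. Two facts hold for $x,x'\in\mathcal B$.

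(a) For each integer $j\ge1$, the set $\{z\in\mathcal B:\Delta(x,z)\le j\}$ contains at most $e^{j+2}$ *centers* such that the answer of each of its points is within $2$ of the answer of a center. A maximal separated subset serves.

(b) $\|W(x-x')\|\le40(\Delta(x,x')+1)$. Indeed, if $\Delta(x,x')\le1$ and $\|W(x-x')\|>40$, the segment from $x$ to $x'$ contains $21>e^3$ points whose answers are pairwise more than $2$ apart, which is impossible. Longer segments can be subdivided.

Say that probability densities $(p_x)_{x\in\mathcal B}$ on $\mathbb R^k$ have *type* $(q,\lambda,R)$ if each $p_x$ gives mass at least $0.99$ to the ball of radius $R$ around $Wx$, and

$$p_{x}\le\exp\big(q\,\Delta(x,x')+\lambda\|W(x-x')\|\big)\,p_{x'}\qquad(x,x'\in\mathcal B).$$

The densities $p_x(y)\propto e^{-k\|y-Wx\|}$ have mean error $1$, so they have type $(0,k,100)$. Our aim is to make $\lambda$ small. All the families below are positive, uniformly bounded and lower semicontinuous in $y$, so their suprema are finite and measurable.

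*One step.* We claim that, for any $\lambda'>0$, a family of type $(q,\lambda,R)$ yields one of type

$$\big(4q+4,\ \ \lambda',\ \ R+4(q+\lambda+5)/\lambda'\big). \tag{7}$$

Define the envelope

$$v_x(y)=\sup_{z\in\mathcal B}e^{-(2q+2)\Delta(x,z)}p_z(y).$$

Then $v_x\ge p_x$ and $v_x\le e^{(2q+2)\Delta(x,x')}v_{x'}$. If $j-1\le\Delta(x,z)<j$, fact (a) supplies a center $c$ with $\Delta(z,c)\le2j$ and $\|W(z-c)\|\le2$. Thus $p_z\le e^{2qj+2\lambda}p_c$. Summing over $j$ and the centers gives

$$\int v_x\le\sum_{j\ge1}e^{-(2q+2)(j-1)}\,e^{j+2}\,e^{2qj+2\lambda}\le e^{2q+2\lambda+4}.$$

Now let $p'_x(y)\propto v_x(y)e^{-\lambda'\|y-Wx\|/2}$. The normalizing constant is at least $0.99e^{-\lambda'R/2}$. The mass outside the radius in (7) is therefore at most $e^{-6}/0.99<0.01$. Before normalization, the ratio bound holds with constants $2q+2$ and $\lambda'/2$. Normalization at most doubles them. This proves the claim.

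*Iteration.* Put $L=(1000k)^{1/N}\le e^N$ and $\lambda_t=k/L^t$. Applying (7) $N$ times gives a family of type $(q_N,1/1000,R_N)$, where

$$R_N\le100+4NL+4000N(4^N+5)=e^{O(N)}.$$

By (b), this family satisfies $p_z\le e^{(q_N+1)\Delta(x,z)+0.04}p_x$ for all $x,z\in\mathcal B$.

For every $\mu\in\mathbb R^d$, define

$$v_\mu=\sup_{z\in\mathcal B}e^{-(q_N+1)\Delta(\mu,z)}p_z.$$

For $\mu\in\mathcal B$ we have $p_\mu\le v_\mu\le e^{0.04}p_\mu$. For all $\mu,\mu'$ we have $v_\mu\le e^{(q_N+1)\Delta(\mu,\mu')}v_{\mu'}$, so each $v_\mu$ has a finite positive integral.

The mechanism samples from $v_\mu$ after normalization. Its privacy parameter is at most $2(q_N+1)\epsilon/\Lambda=\epsilon$. On $\mu\in\mathcal B$, it has error at most $R_N$ with probability at least $0.99e^{-0.04}>0.9$. Undoing the rescaling and letting $\alpha$ decrease to $P(\epsilon/\Lambda)$ gives $\mathrm{Opt}_{\epsilon,0}(\mathcal B)\le R_N\Lambda P(\epsilon)$, and $R_N\Lambda=e^{O(N)}$. □

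## 5 Conclusion and Further Discussion

We have determined the accuracy obtainable from ordering and range knowledge, at constant $\epsilon$ and up to polylogarithmic factors. Within those factors, reconstruction on a free set is the only obstacle, and approximate privacy gives no advantage over pure privacy. For real-valued histograms with general convex knowledge, packing plays the same role under pure privacy, up to a factor $k^{o(1)}$.

The closest earlier results concern unconstrained histograms or a size bound alone. Hardt and Talwar [11] and Bhaskara et al. [12] approximated the optimal Euclidean error under pure privacy. Nikolov, Talwar and Zhang [13] matched the discrepancy lower bound of [7] up to logarithmic factors and, for Euclidean error, handled every $n$. Nikolov [14] improved that approximation. Edmonds, Nikolov and Ullman [15] treated maximum error in the high-accuracy regime, and Błasiok et al. [16] treated constant relative error on average over the queries. Recent work of Fitzsimons and of Zou (see [20]) attains the square-root rate for maximum error under pure privacy, in the worst case over query sets. Theorems 3 and 4 apply to each query set and each norm, and Theorem 3 also adapts to each database. Its comparison with sub-databases is related to the subset-based optimality of Dick et al. [18].

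Several ingredients are borrowed. Selecting a small synthetic database with the exponential mechanism is due to Blum, Ligett and Roth [9]. The loss $D_t$ is a form of inverse sensitivity [10], and recursion over scales appears in a different form in [11]. Envelopes of densities were used to extend private algorithms in [19], and in Fitzsimons's work. The reweighting in (7) resembles selection from private candidates [25]. The averaging argument in Example 2 is in the spirit of the parity lower bound in [24]. The new steps are the repeated refinement with a discrepancy-based set of corrections, the decomposition in Lemma 3, and the iteration in Theorem 5.

Several questions remain. Unlike those of [13, 14], our mechanisms are not efficient. The factors $\log d$ are significant when records have many attributes. We do not know the right dependence on small $\epsilon$ in Theorem 3, or whether the factor in Theorem 5 can be made polylogarithmic. Finally, our guarantees are those of standard differential privacy. They do not bound the additional inferences, discussed in [1], that exact knowledge of the data can enable.

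## A Appendix

### A.1 Example with Linear Equalities

We show that no analogue of (6) holds for integer histograms under general linear equalities. The example combines a separation based on codes, as in [21], with the stability test of [22].

Fix $\epsilon=1$ and $\delta>0$, and put $t=2\lceil2+\ln(1/\delta)\rceil$. Let $d=n^2$, let $W$ be the identity, and use the $\ell_1$ norm. Let $\mathcal B$ consist of the histograms satisfying

$$\sum_j\mu_j=n,\qquad\sum_jj^i\mu_j=c_i\quad(i=1,\dots,t).$$

There are at least $n^n$ zero-one histograms of size $n$, and they produce at most $(nd^t+1)^t$ vectors $c$. Choose $c$ so that $\mathcal B$ contains at least $n^{n-O(t^2)}$ of them. Any $t+1$ columns of the constraint matrix form a nonsingular Vandermonde matrix, so distinct members of $\mathcal B$ differ in at least $t+2$ cells.

*Approximate privacy.* Add standard Laplace noise to the $\ell_1$ distance from $\mu$ to $\mathcal B$. If the result is at most $2$, output a nearest member of $\mathcal B$, breaking ties by a fixed rule. Otherwise output $0$.

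Neighbors with the same nearest member satisfy (1) with $\delta=0$. Neighbors with different nearest members are both at distance at least $t/2$ from $\mathcal B$, so each outputs $0$ with probability at least $1-\delta$. On $\mathcal B$, the output is exact with probability $1-e^{-2}/2>0.9$. Hence $\mathrm{Opt}_{1,\delta}(\mathcal B)=0$.

*Pure privacy.* Suppose a $1$-differentially private mechanism has error $n/4$ on $\mathcal B$. On the empty histogram, its output is within $n/4$ of any given member of $\mathcal B$ with probability at least $0.9e^{-n}$.

The zero-one members within $n/4$ of a fixed output are pairwise within $n/2$. Each is obtained from any other by deleting some records and inserting at most $n/4$, so there are at most $2^n(d+1)^{n/4}=n^{n/2+o(n)}$ of them. It follows that

$$0.9\,e^{-n}\,n^{n-O(t^2)}\le n^{n/2+o(n)},$$

which is false for large $n$. Thus $\mathrm{Opt}_{1,0}(\mathcal B)\ge n/4$ for all sufficiently large $n$. □
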